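# A Short Proof of the Completeness of Unbounded Minimax-Based Algorithms on Finite Acyclic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This article concerns search algorithms for finite, acyclic, zero-sum two-player games with perfect information, in which the outcome is a win, a draw or a loss.

Cohen-Solal proved that, on such games, Unbounded Best-First Minimax and Descent Minimax find the exact minimax value in finite time when they use the completion technique. His theorem covers a whole class of algorithms that use this technique and differ in their order of exploration. Its proof goes through three lemmas and two propositions.

We derive the same theorem, with the same bound on the number of iterations, from two short and independent observations. First, every state is either unresolved with completion value zero, or resolved with its true value. Second, the deepest visit of an iteration is the first or the last visit of its state.

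## 1 Introduction

Unbounded Best-First Minimax [Korf and Chickering, 1996] searches a game by repeatedly extending its most promising line of play, with no depth limit. Descent Minimax [Cohen-Solal, 2020] is a variant designed for reinforcement learning, which follows each line much further.

In their original forms, both algorithms can keep returning to a line whose outcome is already known, and so never discover a better one. The *completion* technique [Cohen-Solal, 2020] prevents this by marking states as resolved and steering the search away from them.

Cohen-Solal [2026, Theorem 9] showed that this remedy suffices. He defined the class of *Unbounded Minimax-based algorithms*, which use completion but leave the order of exploration free. He then proved that each of them is *complete*: on a finite acyclic win/draw/loss game, given enough time, it resolves the starting state and assigns it its minimax value.

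We give a simpler proof of this theorem. The earlier proof relates the labels of a state to those of its children. Since these labels evolve, it has to establish which relations survive later iterations before it can argue by induction over the game. We compare the labels of a state only with its true minimax value, which never changes. Correctness then comes down to checking a single update. Termination follows separately, by counting first and last visits.

Section 2 reviews earlier work, and Section 3 fixes the games and the notation. Section 4 recalls the two algorithms, and Section 5 defines the general class. Section 6 states the two lemmas and the theorem. Their proofs, which use no outside result, are in the Appendix.

## 2 Related Work

Many search algorithms carry exact information alongside heuristic estimates. MCTS-Solver [Winands et al., 2008] propagates proven wins and losses. Score Bounded Monte Carlo Tree Search [Cazenave and Saffidine, 2011] propagates lower and upper bounds on the true value, which also handles draws. Huang [2015] gives a family of rollout algorithms in which every policy evaluates a game tree correctly after finitely many rollouts. Kishimoto and Müller [2008] prove that depth-first proof-number search is complete on finite acyclic graphs.

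For the algorithms studied here, we know of two earlier proofs. The first [Cohen-Solal, 2021] treats Unbounded Best-First Minimax and Descent. The second [Cohen-Solal, 2026] extends the same plan to the whole class, in five steps:

1. Resolved labels persist.
2. Resolution is characterized in terms of the children.
3. Resolved labels are exact, by induction over the game.
4. Each iteration adds or resolves a state.
5. Consequently, twice as many iterations as there are states suffice.

That bound, and the idea of examining the state where an iteration stops, are Cohen-Solal's. Our Lemma 2 is a shorter form of his counting argument.

Proving correctness through an assertion that every instruction preserves is the classical method of Floyd [1967]. Wesselink et al. [2025] use a validity assertion on each transposition table entry to verify depth-limited negamax. Our assertion is the intended meaning of the labels, as described informally in [Cohen-Solal, 2026, Section 3.2]. What we add is that this assertion is preserved without any supporting lemma. As a result, step 2 and the induction over the game disappear, and step 1 shrinks to a short observation about one flag.

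## 3 Games and Completion Values

### 3.1 Perfect Two-Player Games

**Definition 1.** A *perfect two-player game* is a tuple $(\mathcal S,\mathcal A,j,f_b)$ such that:

- $(\mathcal S,\mathcal A)$ is a finite directed acyclic graph. Its vertices are the *states*, $\mathcal A(s)$ is the set of children of $s$, and a state without children is *terminal*.
- $j(s)\in\{1,2\}$ is the player who moves in $s$.
- $f_b(s)\in\{-1,0,1\}$ is the payoff of player 1 in a terminal state $s$. Player 2 receives $-f_b(s)$.

This is the definition in [Cohen-Solal, 2021]. In [Cohen-Solal, 2026] the states are also required to form a lower semilattice, which we do not need. A state may have several parents, so transpositions are allowed.

### 3.2 Labels of a State

The search stores three labels per state in a transposition table:

- a *resolution value* $r(s)\in\{0,1\}$;
- a *completion value* $c(s)\in\{-1,0,1\}$;
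- a *heuristic value* $v(s)\in\mathbb R$.

We call $s$ *resolved* when $r(s)=1$. The table starts empty, and a state without an entry is read as having $r(s)=c(s)=0$.

### 3.3 Further Notation

The set $\mathcal S_p$ of explored states starts empty and only grows. Heuristic values come from two arbitrary real-valued functions, $f_t$ on terminal states and $f_\theta$ on the others. The counter $n(s,x)$ records how often the child $x$ has been selected from $s$. None of $v$, $f_t$, $f_\theta$ and $n$ plays a role in the proofs.

## 4 The Two Algorithms with Completion

Both algorithms update a non-terminal state $s$ by a *backup*. The backup selects a child $x$ whose pair $(c(x),v(x))$ is lexicographically largest if $j(s)=1$, and smallest if $j(s)=2$, using $n$ to break ties. It copies this pair to $s$ and then recomputes $r(s)$. Its effect on $c$ and $r$ is

$$
c(s)\leftarrow
\begin{cases}
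\max_{x\in\mathcal A(s)}c(x)&\text{if } j(s)=1,\\
\min_{x\in\mathcal A(s)}c(x)&\text{if } j(s)=2,
\end{cases}
$$

$$
r(s)\leftarrow
\begin{cases}
1&\text{if } |c(s)|=1 \text{ or all children of } s \text{ are resolved},\\
0&\text{otherwise.}
\end{cases}
$$

We regard a backup as a single instruction.

An iteration of Unbounded Best-First Minimax walks down from the root through the best unresolved children, and turns back as soon as it has expanded a new state or can go no further. An iteration of Descent keeps walking after an expansion, until the current state becomes resolved. Both perform backups on the way up.

## 5 Unbounded Minimax-Based Algorithms

The general class leaves two choices open. The method `calculate_priority_child` returns one of the unresolved children. The method `continue` returns a Boolean that says whether to go deeper just after an expansion. Both may depend arbitrarily on the current status of the search.

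An *Unbounded Minimax-based algorithm* is any instance of Algorithm 1, which restates Algorithm 4 of [Cohen-Solal, 2026] together with its main loop.

**Algorithm 1.**

```
Search(s0, τ):
    while r(s0) = 0 and the elapsed time is less than τ:
        Visit(s0)

Visit(s):
 1  if s is terminal: add s to Sp; (r,c,v)(s) ← (1, fb(s), ft(s)); return
 2  b ← (s ∉ Sp)
 3  if b:
 4      add s to Sp
 5      for each child x of s:
 6          if x is terminal: add x to Sp; (r,c,v)(x) ← (1, fb(x), ft(x))
 7          else if x ∉ Sp:   (r,c,v)(x) ← (0, 0, fθ(x))
 8  Backup(s)
 9  if r(s) = 0 and (not b or continue(s)):
10      x ← calculate_priority_child(s, {y ∈ A(s) : r(y) = 0})
11      n(s,x) ← n(s,x) + 1
12      Visit(x)
13      Backup(s)
```

A *visit of $s$* is a call `Visit(s)`, and an *iteration* is one pass through the main loop. The set in line 10 is never empty, because the backup in line 8 has just given $r(s)=0$.

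Unbounded Best-First Minimax corresponds to a method `continue` that is always false (see also Appendix B), and Descent to one that is always true.

## 6 Completeness of the Class

We first recall what has to be computed.

**Definition 2.** The *minimax value* $M(s)$ is $f_b(s)$ if $s$ is terminal. Otherwise it is $\max_{x\in\mathcal A(s)}M(x)$ if $j(s)=1$, and $\min_{x\in\mathcal A(s)}M(x)$ if $j(s)=2$.

**Definition 3.** An Unbounded Minimax-based algorithm is *complete* if, for every perfect two-player game and every state $s_0$, there is a positive integer $\tau$ such that `Search(s0, τ)` ends with $r(s_0)=1$ and $c(s_0)=M(s_0)$.

The two lemmas concern any Unbounded Minimax-based algorithm on any perfect two-player game. The first says that the table never records a wrong result.

**Lemma 1.** *Throughout the search, for every state $s$, the pair $(r(s),c(s))$ is either $(0,0)$ or $(1,M(s))$.*

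The second says that the search cannot go on forever.

**Lemma 2.** *Even without a time limit, a search has at most $2|\mathcal S|$ iterations, and each of them terminates.*

Together they give Cohen-Solal's theorem.

**Theorem 1.** *Every Unbounded Minimax-based algorithm is complete.*

## 7 Conclusion

On finite acyclic win/draw/loss games, the completeness of Unbounded Minimax-based algorithms has two independent causes. The backup rule keeps the table correct, whatever the order of the updates. The rule of visiting only unresolved states forces termination, whatever the values mean. Neither argument depends on the evaluation functions or on the two exploration methods, which is why the theorem holds for the whole class.

## References

- T. Cazenave and A. Saffidine. Score bounded Monte-Carlo tree search. In *Computers and Games (CG 2010)*. Springer, 2011.
- Q. Cohen-Solal. Learning to play two-player perfect-information games without knowledge. arXiv:2008.01188, 2020.
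- Q. Cohen-Solal. Completeness of unbounded best-first game algorithms. arXiv:2109.09468, 2021.
- Q. Cohen-Solal. Completeness of Unbounded Best-First Minimax and Descent Minimax. arXiv:2603.24572, 2026.
- R. W. Floyd. Assigning meanings to programs. *Proceedings of Symposia in Applied Mathematics*, 19:19–32, 1967.
- B. Huang. Pruning game tree by rollouts. In *AAAI*, 2015.
- A. Kishimoto and M. Müller. About the completeness of depth-first proof-number search. In *Computers and Games*, LNCS 5131, pages 146–156, 2008.
- R. E. Korf and D. M. Chickering. Best-first minimax search. *Artificial Intelligence*, 84:299–337, 1996.
- W. Wesselink, K. Huizing and H. van de Wetering. Formal verification of minimax algorithms. arXiv:2509.20138, 2025.
- M. H. M. Winands, Y. Björnsson and J.-T. Saito. Monte-Carlo tree search solver. In *Computers and Games*, LNCS 5131, pages 25–36, 2008.

## Appendix

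Part A contains the whole proof. Part B contains remarks on which the proof does not depend.

### A Proof of Completeness

**Lemma 1.** *Throughout the search, for every state $s$, the pair $(r(s),c(s))$ is either $(0,0)$ or $(1,M(s))$.*

*Proof.* The claim holds initially, and lines 1, 6 and 7 write pairs of the required form. Suppose that it holds before a backup of $s$. There are three cases.

- The backup gives $r(s)=0$. Then $|c(s)|\neq1$, so $c(s)=0$.
- It gives $r(s)=1$ and all children are resolved. Then $c$ and $M$ agree on the children, so $c(s)=M(s)$.
- It gives $r(s)=1$ and $c(s)=\varepsilon\in\{-1,1\}$. If $\varepsilon$ is a win for player $j(s)$, some child has $c=\varepsilon$. If it is a loss, every child has $c=\varepsilon$. By hypothesis, a child with $c=\varepsilon$ has $M=\varepsilon$. In both cases $M(s)=\varepsilon$. ∎

**Lemma 2.** *Even without a time limit, a search has at most $2|\mathcal S|$ iterations, and each of them terminates.*

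*Proof.* The nested visits of an iteration follow a path in a finite acyclic graph. They therefore concern distinct states, and the iteration terminates. Consider its deepest visit, say of $s$. We claim that this is the first or the last visit of $s$ in the whole search.

If it is not the first, then $s$ is already in $\mathcal S_p$. Since the visit makes no recursive call, it returns with $r(s)=1$, by line 1 or by the test in line 9. Line 7 skips the states of $\mathcal S_p$, so only a new visit of $s$ could reset $r(s)$ to $0$. But visits start only at unresolved states, by line 10 and the test of the main loop. Hence $s$ is never visited again, which proves the claim.

Each state has at most one first visit and one last visit, so there are at most $2|\mathcal S|$ iterations. ∎

**Theorem 1.** *Every Unbounded Minimax-based algorithm is complete.*

*Proof.* Run the search from $s_0$ without a time limit. By Lemma 2 it stops, and it can stop only with $r(s_0)=1$. Lemma 1 then gives $c(s_0)=M(s_0)$. Take for $\tau$ any integer larger than the duration of this run. ∎

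### B Remarks

**An optimal move.** If $s_0$ is not terminal, the search that resolves it ends with a backup of $s_0$. This backup selects a child $x$ with $c(x)=c(s_0)=M(s_0)$. Either $c(x)\ne0$ or all children are resolved, so Lemma 1 gives $c(x)=M(x)$. Moving to $x$ is therefore optimal.

**Reusing the table.** The theorem also holds when the table and $\mathcal S_p$ are kept from earlier searches in the same game. Those searches preserve the assertion of Lemma 1, and the proof of Lemma 2 does not assume an empty table.

**The order of backups.** The stand-alone pseudocode of Unbounded Best-First Minimax [Cohen-Solal, 2026, Algorithm 1] performs a backup only at the end of a visit. At an already explored state, it recurses whenever some child is unresolved. Our proof covers this version too. It writes labels by the same rules, and a repeated visit without a recursive call finds all children resolved, so it returns with $r(s)=1$.

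**The factor 2 is optimal for the class.** For $k\ge2$, take the game with edges $s_0\to a_i\to x\to z$ for $1\le i\le k$, where $z$ is a terminal draw. Its states form a lattice under reachability. Let `continue` always be false, and let `calculate_priority_child` prefer children outside $\mathcal S_p$.

The first $k+1$ iterations expand $s_0$ and all the $a_i$. The next one expands $x$, and resolves $x$ and one of the $a_i$. Each remaining $a_i$ then needs an iteration of its own. The total is $2k+1=2|\mathcal S|-5$.

In this example, an explored state stays unresolved for a time although its only child is resolved. Thus the third item of Lemma 5 in [Cohen-Solal, 2026], which excludes this situation, can fail in the presence of transpositions. The theorem is unaffected, and the proof above does not use that property.
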